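# Consistency in High-Order Flow Matching: Density and a Sharp Hölder Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

High-order flow matching fits the velocity, acceleration and higher derivatives of a path by separate regressions. The derivatives of an actual flow, however, are all determined by its velocity. We ask how small the $K$-order risk can be for models that obey these consistency constraints exactly. For nondegenerate data, the regression targets never obey them. Nevertheless, in dimension $d\ge2$ the constrained infimum is zero for every $K$. It is approached both by smooth fields that sample exactly and by smooth fields whose flow returns its input.

We then determine how regular such fields can be. If $k$ is the first supervised order at which the targets are inconsistent, the risk can be driven to zero within a $C^\alpha$ ball if and only if $\alpha\le1-1/k$. Above this threshold, removing a fixed fraction of the inconsistency within a ball of radius $A$ costs a velocity error $\Theta(A^{-(k-1)/(k\alpha-k+1)})$. For gradient fields, the second-order constraint survives approximation and no higher one does.

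## 1 Introduction

We determine what the consistency constraints of high-order flow matching cost in terms of risk. Standard flow matching learns a velocity field by regression [Lipman et al., 2022, Liu et al., 2022]. High-order variants add heads for acceleration and further derivatives [Chen et al., 2025], and Su et al. [2025] formulate them at an arbitrary order $K$.

In that framework the $k$-th field plays two roles. As a regression target, it is a conditional mean. As part of a flow, it must be the total derivative of the $(k-1)$-th field. Su et al. [2025, Section 5] leave open whether these roles are compatible in general and whether the requirement can be relaxed.

Exact compatibility fails, by a momentum balance of Tsimpos and Marzouk [2025]. But a learner only needs small risk. This suggests a different question:

> *How well can the derivatives of one smooth flow fit all the high-order targets at once?*

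One would expect a positive error floor. We show that the existence of a floor is decided by a sharp regularity threshold.

**Contributions.** We prove two groups of results.

- **Density of Consistent Models.** For $d\ge2$, the derivatives of a single smooth flow approximate any $K$ square-integrable fields simultaneously, while keeping the sampling map of any reference flow (Theorem 3.1). For gradient velocities, exactly one constraint survives, that of order two (Theorem 3.2).

- **Sharp Threshold and Rates.** The order-$k$ constraint survives in $C^\alpha$ balls exactly when $\alpha>1-1/k$ (Theorem 4.1). Above the threshold, we prove matching bounds on the velocity error needed to fit the order-$k$ target (Theorem 4.2).

**Organization.** Section 2 fixes the setting. Section 3 treats density, and Section 4 treats regularity and rates. Sections 5 and 6 discuss the results. Appendix A covers related work, and Appendices B and C contain the proofs.

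**Notation.** We write $z=(x,t)$, $[K]=\{1,\dots,K\}$, and $\mathbf e_j$ for the coordinate vectors. The gradient $\nabla$ acts in space, and $|\cdot|$ is the Euclidean or operator norm. For $0<\alpha\le1$,

$$[w]_\alpha:=\sup_{t,\;x\ne y}\frac{|w(x,t)-w(y,t)|}{|x-y|^\alpha},\qquad \|w\|_{C^\alpha}:=\sup|w|+[w]_\alpha .$$

This norm imposes no regularity in time.

## 2 Preliminaries

**Affine Conditional Flows.** Let $X_0\sim N(0,I)$ and $X_1\sim q$ be independent vectors in $\mathbb R^d$. Let $p_t$ be the density of $X_t=\mu_tX_1+\sigma_tX_0$. Time is clipped to $[t_0,T]\subset(0,1)$, and we set $\mathcal D:=\mathbb R^d\times(t_0,T)$.

**Assumption 2.1.** The law $q$ has finite moments of all orders and is not a point mass. On $[t_0,T]$, the coefficients $\mu_t,\sigma_t$ are smooth and positive, with $\dot\mu_t>0>\dot\sigma_t$.

This assumption is in force throughout.

**High-Order Targets.** The conditional loss of Su et al. [2025, (3.8)] regresses the $k$-th time derivative of $X_t$ on $(X_t,t)$. Its minimizers are

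$$u^k(x,t):=\mathbb E\big[\mu_t^{(k)}X_1+\sigma_t^{(k)}X_0\mid X_t=x\big].\tag{2.1}$$

The excess loss of heads $f^1,\dots,f^K$ is $\sum_k\|f^k-u^k\|^2$, where

$$\|f\|^2:=\frac1{T-t_0}\int_{\mathcal D}|f(x,t)|^2p_t(x)\,\mathrm dx\,\mathrm dt .$$

**Flows and Their Derivatives.** A field $v$ on $\mathbb R^d\times[t_0,T]$ is *admissible* if it is smooth, grows at most linearly, and has derivatives of polynomial growth. Its *sampling map* $\Psi_v$ is the flow of $\dot x=v(x,t)$ from $t_0$ to $T$. Define

$$J^1v:=v,\qquad J^{k+1}v:=(\partial_t+v\cdot\nabla)J^kv.\tag{2.2}$$

Thus $J^kv(x,t)$ is the $k$-th time derivative of the trajectory through $(x,t)$. The total derivative constraints of Su et al. [2025, (3.3)] say that $f^k=J^kf^1$ for all $k$. We call such heads *consistent*.

The field $u^1$ is an admissible gradient field (Appendix B.1). Its flow carries $p_{t_0}$ to $p_t$ for every $t$ [Lipman et al., 2022].

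## 3 Consistent High-Order Flow Matching

### 3.1 Failure of Exact Consistency

**Definition 3.1** (Consistent Risk and Defect). Let $S$ be a finite set of supervised orders containing $1$. For admissible $v$, set

$$\mathcal R_S(v):=\sum_{k\in S}\|J^kv-u^k\|^2 .$$

The *defect* at order $k$ is $\Delta_k:=\|J^ku^1-u^k\|$. Let $k_\star$ be the smallest $k\in S$ with $\Delta_k>0$.

For $S=[K]$, this is the $K$-order risk restricted to consistent heads. Statements involving $k_\star$ assume that it exists. Otherwise $\mathcal R_S(u^1)=0$.

**Proposition 3.1** (The Targets Are Inconsistent). We have $\Delta_2>0$. For the linear schedule $\mu_t=t$, $\sigma_t=1-t$, we have $\Delta_k>0$ for every $k\ge2$.

*Proof.* See Appendix B.1. The first claim follows the argument of Tsimpos and Marzouk [2025]. □

Hence $k_\star=2$ for $S=[K]$ with $K\ge2$, and no consistent model has zero risk. For the linear schedule and $S=\{1,k\}$, we have $k_\star=k$.

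### 3.2 Density of Consistent Models

**Theorem 3.1** (Density with a Prescribed Sampler). Let $d\ge2$, let $v_0$ be admissible, and let $\epsilon>0$. There is $w\in C_c^\infty(\mathcal D;\mathbb R^d)$ such that $v=v_0+w$ satisfies

$$\mathcal R_S(v)\le\epsilon\qquad\text{and}\qquad\Psi_v=\Psi_{v_0}.$$

*Proof.* See Appendix B.3. □

With $v_0=u^1$, we obtain consistent models that have arbitrarily small risk and map $p_{t_0}$ exactly to $p_T$. With $v_0=0$, we obtain models with equally small risk whose sampler returns its input. A large constant $v_0$ makes the Wasserstein error as large as we like.

**Remark 3.1** (Arbitrary Targets). Our theorems use only that $u^1$ is admissible and that $\|u^k\|<\infty$. Theorem 3.2 also uses that $u^1$ is a gradient. So consistent $K$-tuples are dense among all square-integrable $K$-tuples. We may also take the true derivatives $J^ku^1$ as targets. Even then, at no finite order does the risk alone bound the sampling error.

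**Remark 3.2** (Mechanism). Let $W$ be a field with compact support in space and time, and let $k\ge2$. Then $J^kW$ integrates to zero along every trajectory. Its integral over space and time can still be nonzero, because the flow can expand while accelerating one way and contract while accelerating back. The risk sees this second integral, since it weights points by $p_t$ and not by the model's own law. Small copies of $W$ can therefore shift the order-$k$ head while barely changing the lower ones.

### 3.3 Gradient Velocity Fields

Since $u^1$ is a gradient, it is natural to parameterize $v$ by a potential.

**Theorem 3.2** (Only Order Two Survives). Consider the infimum of $\mathcal R_S$ over admissible gradient fields.

1. If $k_\star=2$, it is positive in every dimension.
2. If $k_\star\ge3$ and $d\ge2$, it is zero.

*Proof.* See Appendix B.3. □

On the line every field is a gradient. So the condition $d\ge2$ in Theorem 3.1 is necessary.

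## 4 Sharp Rates for Consistent Models

Let $\mathcal V_\alpha(A)$ be the set of admissible fields with $\|v-u^1\|_{C^\alpha}\le A$.

### 4.1 The Hölder Threshold

**Theorem 4.1** (Sharp Threshold). Let $d\ge2$, $0<\alpha\le1$ and $A>0$. Then

$$\inf_{v\in\mathcal V_\alpha(A)}\mathcal R_S(v)=0\quad\Longleftrightarrow\quad\alpha\le1-\frac1{k_\star}.$$

When the infimum is zero, it is approached by fields with $\Psi_v=\Psi_{u^1}$.

*Proof.* See Appendix C.3. □

The answer does not depend on $A$. At the critical exponent an arbitrarily small ball suffices, and above it no ball does.

### 4.2 Rates above the Threshold

Fix $k\ge2$ with $\Delta_k>0$, and let $1-1/k<\alpha\le1$. Put

$$\gamma:=k\alpha-k+1\in(0,1],\qquad\beta:=\frac{k-1}{\gamma}.$$

**Theorem 4.2** (Sharp Velocity Cost). Let $d\ge2$ and $0<\delta<\Delta_k$. As $A\to\infty$,

$$\inf\Big\{\|v-u^1\|:\ v\in\mathcal V_\alpha(A),\ \|J^kv-u^k\|\le\delta\Big\}=\Theta(A^{-\beta}).$$

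The implied constants do not depend on $A$. The upper bound is achieved by fields with $\Psi_v=\Psi_{u^1}$.

*Proof.* See Appendix C.2. □

For Lipschitz balls the rate is $A^{-(k-1)}$. The theorem also identifies the loss weight at which the order-$k$ target starts to be fitted.

**Corollary 4.1** (Critical Loss Weight). Let $d\ge2$ and $\rho=\rho(A)>0$. As $A\to\infty$,

$$\frac1\rho\inf_{v\in\mathcal V_\alpha(A)}\Big(\|v-u^1\|^2+\rho\|J^kv-u^k\|^2\Big)\longrightarrow\begin{cases}\Delta_k^2&\text{if }\rho A^{2\beta}\to0,\\0&\text{if }\rho A^{2\beta}\to\infty.\end{cases}$$

**Corollary 4.2** (Risk Floor for Lipschitz Models). Let $d\ge1$ and $K\ge2$. There is $c>0$ such that, for all $L\ge1$, every admissible $v$ with $\sup|v|+[v]_1\le L$ has $\mathcal R_{[K]}(v)\ge cL^{-2}$.

*Proof.* Both corollaries are proved in Appendix C.3. □

**Remark 4.1** (Relation to Earlier Bounds). Su et al. [2025, Appendix F] bound the Wasserstein error by a multiple of $e^L$ times the square root of the $K$-order risk. Their heads are trained without constraints. Corollary 4.2 shows that, for smooth consistent heads with a fixed bound on the velocity, this quantity stays away from zero at every sample size.

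## 5 Discussion, Limitations, and Open Questions

A small risk together with exact consistency does not show that the targets are consistent, or that the model samples well. A penalty that vanishes on consistent models cannot change this. A Hölder bound above the threshold makes the inconsistency visible in the risk. At order two, so does a potential parameterization.

Our results concern population risks over smooth fields. They do not predict which fields a given optimizer or architecture finds, and they do not cover finite-difference or stop-gradient versions of the constraints. We do not track how constants depend on $d$. Correcting one order hardly increases its maximal error (Lemma B.3), but correcting several may make the higher heads large on small sets.

Two questions remain open.

1. How fast does $\inf_{\mathcal V_1(A)}\mathcal R_{[2]}$ decay? It tends to zero and is $\Omega(A^{-2})$, but the constants in Theorem 4.2 depend on $\delta$.
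2. What is the closure of the consistent models for $d=1$ and general $K$?

## 6 Concluding Remarks

The targets of high-order flow matching are not the derivatives of any flow, but for $d\ge2$ they are limits of such derivatives. The order-$k$ constraint is lost in the limit up to and including Hölder exponent $1-1/k$. Above that exponent it persists, and Theorem 4.2 gives its cost.

**Related Work.** Appendix A discusses earlier results and the origins of our techniques.

## References

- M. Albergo and E. Vanden-Eijnden. Building normalizing flows with stochastic interpolants. arXiv:2209.15571, 2022.
- D. Andrews and M. McIntyre. An exact theory of nonlinear waves on a Lagrangian-mean flow. *J. Fluid Mech.* 89, 1978.
- J. Ball, J. Currie and P. Olver. Null Lagrangians, weak continuity, and variational problems of arbitrary order. *J. Funct. Anal.* 41, 1981.
- B. Chen et al. High-order matching for one-step shortcut diffusion models. arXiv:2502.00688, 2025.
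- P. Constantin, W. E and E. Titi. Onsager's conjecture on the energy conservation for solutions of Euler's equation. *Comm. Math. Phys.* 165, 1994.
- C. De Lellis and L. Székelyhidi. The $h$-principle and the equations of fluid dynamics. arXiv:1111.2700, 2011.
- C. Gong et al. Theoretical guarantees for high order trajectory refinement in generative flows. arXiv:2503.09069, 2025.
- P. Isett. Regularity in time along the coarse scale flow for the incompressible Euler equations. arXiv:1307.0565, 2013.
- Y. Jiang, Y. Marzouk, A. J. Bose and A.-A. Pooladian. Learning smooth dynamics via kinematic interpolants. arXiv:2610.22519, 2026.
- T. Khan. Isokinetic flow matching for pathwise straightening of generative flows. arXiv:2604.04491, 2026.
- G. Li, Y. Wei, Y. Chi and Y. Chen. A sharp convergence theory for the probability flow ODEs of diffusion models. arXiv:2408.02320, 2024.
- Y. Lipman, R. Chen, H. Ben-Hamu, M. Nickel and M. Le. Flow matching for generative modeling. arXiv:2210.02747, 2022.
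- X. Liu, C. Gong and Q. Liu. Flow straight and fast. arXiv:2209.03003, 2022.
- J. Nash. $C^1$ isometric imbeddings. *Ann. of Math.* 60, 1954.
- M. Su et al. High-order flow matching: Unified framework and sharp statistical rates. *NeurIPS*, 2025.
- P. Tsimpos and Y. Marzouk. An Eulerian perspective on straight-line sampling. arXiv:2510.11657, 2025.
- P. Tsimpos, D. Sharp and Y. Marzouk. One-shot generative flows: Existence and obstructions. arXiv:2604.15439, 2026.
- L. C. Young. An inequality of the Hölder type, connected with Stieltjes integration. *Acta Math.* 67, 1936.

# Appendix

## A Related Work

**High-Order Flow Matching.** Gong et al. [2025] and Su et al. [2025] prove statistical rates for high-order heads. Tsimpos and Marzouk [2025] show that $p_t(J^2u^1-u^2)=-\nabla\cdot(p_t\Pi_t)$, where $\Pi_t$ is the covariance of $\dot X_t$ given $X_t$. They and Tsimpos et al. [2026] derive obstructions to exactly straight flows. We know of no earlier description of the closure of the constraints.

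Khan [2026] penalizes a finite-difference surrogate of $J^2v$. For the linear schedule, the exact squared version of this penalty gives the objective of Corollary 4.1 with $k=2$. Jiang et al. [2026] let the acceleration depend on both position and velocity, so (2.2) does not apply to their model.

At first order, Wasserstein bounds with an exponential Lipschitz factor appear in [Albergo and Vanden-Eijnden, 2022]. Li et al. [2024] show that $L^2$ accuracy alone does not control the total variation error of a deterministic sampler.

**Flexibility and Rigidity.** Adding finer and finer oscillations is the method of convex integration [Nash, 1954, De Lellis and Székelyhidi, 2011]. Lemma B.1 says that $J^k$ is not a null Lagrangian, a property classically tied to failure of weak continuity [Ball et al., 1981]. Its first construction is a high-order form of Stokes drift [Andrews and McIntyre, 1978].

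For $k=2$, rigidity above exponent $1/2$ is essentially the product estimate of Young [1936]. Our proof for general $k$ borrows the mollification idea of Constantin et al. [1994]. Comparison with mollified flows, and the scaling $k=1/(1-\alpha)$, appear in the work of Isett [2013] on trajectories of incompressible Euler flows. Our fields are compressible and solve no equation, so we must control changes of volume at every scale.

## B Proofs in Section 3

Appendix B.1 treats the targets. Appendix B.2 builds the oscillations, and Appendix B.3 assembles them.

### B.1 Proof of Proposition 3.1

**Regularity.** Given $X_t=x$, the law of $X_1$ is proportional to $\exp(-|x-\mu_ty|^2/2\sigma_t^2)\,q(\mathrm dy)$. The weight decreases with $|x-\mu_ty|$. Chebyshev's association inequality therefore gives

$$\mathbb E\big[|x-\mu_tX_1|^n\mid X_t=x\big]\le\mathbb E|x-\mu_tX_1|^n\le C_n(1+|x|)^n.$$

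The case $n=1$ shows that $u^k$ grows at most linearly. Every derivative of $u^k$ is a polynomial in $x$ and in conditional moments of $X_1$, with coefficients smooth in $t$. So $u^k$ is admissible. Since $\mathbb E[X_0\mid X_t=x]=-\sigma_t\nabla\log p_t(x)$, it is also a gradient.

**Order two.** Let $Z_t$ be the trajectory of $u^1$ started at $X_{t_0}$, so that $Z_t\sim p_t$. Differentiate the identity $\mathbb E|Z_t|^2=\mathbb E|X_t|^2$ twice, which the growth bounds permit. This gives

$$\mathbb E\big[X_t\cdot(J^2u^1-u^2)(X_t,t)\big]=\mathbb E|\dot X_t|^2-\mathbb E|u^1(X_t,t)|^2=\Big(\dot\mu_t-\frac{\mu_t\dot\sigma_t}{\sigma_t}\Big)^2\,\mathbb E\operatorname{tr}\operatorname{Cov}(X_1\mid X_t).$$

The conditional law of $X_1$ is equivalent to $q$, so the right side is positive. Hence $\Delta_2>0$.

**Linear schedule.** Here $u^k=0$ for $k\ge2$. If $\Delta_k=0$, then $Z_t=\sum_{j<k}a_jt^j$ with square-integrable random coefficients. Let $n$ be the largest index with $\mathbb E|a_n|^2>0$. Then $\mathbb E|Z_t|^2$ has degree $2n$. It equals the quadratic $\mathbb E|X_t|^2$, so $n\le1$. This forces $\Delta_2=0$, a contradiction. □

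### B.2 Auxiliary Lemmas

A *box* is a bounded open product of intervals in $\mathcal D$. A perturbation $w\in C_c^\infty(\Omega;\mathbb R^d)$ of $v$ in a box $\Omega$ has

- *type L* (loop) if $\Psi_{v+w}=\Psi_v$;
- *type G* (gradient) if $w=\nabla\phi$ for some $\phi\in C_c^\infty(\Omega)$.

Successive perturbations of one type add up to a perturbation of that type. These definitions and Lemmas B.2 and B.3 apply on any time interval.

A *block* is a perturbation of the zero field in $Q:=(-\frac12,\frac12)^d\times(0,1)$, on the time interval $[0,1]$. We use coordinates $(y,s)$ on $Q$.

**Lemma B.1** (Blocks with Nonzero Mean). Let $d\ge2$. Consider either type L with $k\ge1$, or type G with $k\ge3$. There is a block $W$ of that type, supported in $\{|y|<1/2\}$, with $\int_QJ^kW\ne0$.

*Proof.* It suffices to find such a field with compact support in $\mathbb R^{d+1}$. Indeed, shrinking space and time by a common factor and translating time preserve the type. They multiply $\int J^kW$ by a positive constant.

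**Type L.** Let $g\in C_c^\infty(\mathbb R^{d+1};\mathbb R^d)$. For small $\delta$, the maps $y\mapsto y+\delta g(y,s)$ are diffeomorphisms, equal to the identity for large $|s|$. They form the flow of a compactly supported field $W$ of type L. Changing variables,

$$\int J^kW=\delta\int\partial_s^kg\,\det(I+\delta\nabla g)=\delta^2\int\partial_s^kg\,\operatorname{div}g+O(\delta^3).$$

Take $g=(f,-c\,\partial_2\partial_s^kf,0,\dots,0)$ with $0\ne f\in C_c^\infty$. The first component of the last integral is

$$\int\partial_s^kf\,\partial_1f+c\int(\partial_2\partial_s^kf)^2,$$

which is positive for large $c$. Now take $\delta$ small.

**Type G.** We first use a $2\pi$-periodic field $V=\nabla\phi$. Write $\langle\cdot\rangle$ for the space-time mean and $N=V\cdot\nabla$. Then

$$\langle J^k(\delta V)\rangle=\big\langle(\partial_s+\delta N)^{k-1}\delta V\big\rangle\tag{B.1}$$

is a polynomial in $\delta$. Terms whose leftmost operator is $\partial_s$ have mean zero.

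For odd $k$, take $\phi=\sin(y_1+s)$. The coefficient of $\delta^2$ is $\langle N\partial_s^{k-2}V\rangle=\pm\mathbf e_1/2$.

For even $k\ge4$, take $\phi=2\sum_{a=1}^3\cos(\xi_a\cdot y+\omega_as)$, where

$$(\xi_1,\omega_1)=(\mathbf e_1,1),\qquad(\xi_2,\omega_2)=(\mathbf e_2,-1),\qquad(\xi_3,\omega_3)=(-\mathbf e_1-\mathbf e_2,0).$$

The coefficient of $\delta^3$ is $\sum_{j+l=k-3}\langle N\partial_s^jN\partial_s^lV\rangle$. Expand $V$ in exponentials. Three frequencies sum to zero only if they are the three listed ones, or their three negatives. So the coefficient equals

$$2(-1)^{k/2}\sum_{(a,b,c)}|\xi_a|^2(\xi_b\cdot\xi_c)\Big(\sum_{j+l=k-3}(-\omega_a)^j\omega_c^l\Big)\xi_c,$$

where $(a,b,c)$ runs over the permutations of $(1,2,3)$ and $0^0=1$. The terms with $a=3$ vanish. The terms $(1,2,3)$ and $(2,1,3)$ are $\xi_3$ and $-\xi_3$. The terms $(1,3,2)$ and $(2,3,1)$ are $(k-2)\mathbf e_2$ and $-(k-2)\mathbf e_1$. The sum is nonzero.

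In both cases, fix $\delta$ for which (B.1) is nonzero. For $R\in\pi\mathbb N$, let $\chi_R$ equal one on $[-R,R]^{d+1}$ and vanish outside $[-R-1,R+1]^{d+1}$, with derivatives bounded uniformly in $R$. Then $W=\nabla(\delta\chi_R\phi)$ satisfies

$$\int J^kW=(2R)^{d+1}\langle J^k(\delta V)\rangle+O(R^d),$$

which is nonzero for large $R$. □

Next we fill a box with copies of a block, each of duration $\tau$ and width $\lambda\tau^k$.

**Lemma B.2** (Insertion). Let $v$ be admissible, $\Omega$ a box, $W$ a block of type L or G, $k\ge1$ and $\lambda>0$. Put $C_W:=1+\sup|W|+\sup|\nabla W|$. For all small $\tau>0$ there is a perturbation $w_\tau$ of $v$ in $\Omega$, of the same type, with the following properties.

1. $\sup|w_\tau|\le C_W\lambda\tau^{k-1}$ and $\sup|\nabla w_\tau|\le C_W/\tau$.
2. For $j<k$, $J^j(v+w_\tau)\to J^jv$ uniformly as $\tau\to0$.
3. The field $E_\tau:=J^k(v+w_\tau)-J^kv$ satisfies $\sup|E_\tau|\le\lambda\sup|J^kW|+o(1)$. For every continuous $H$ on $\overline\Omega\times\mathbb R^d$,

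$$\int_\Omega H(z,E_\tau(z))\,\mathrm dz\longrightarrow\int_\Omega\int_QH\big(z,\lambda J^kW(y,s)\big)\,\mathrm dy\,\mathrm ds\,\mathrm dz .$$

*Proof.* **Step 1: Disjoint tubes.** Put $\ell=\lambda\tau^k$. Choose $a<1/2$ such that $W$ has compact support in $Q'=(-a,a)^d\times(0,1)$. Consider the points $(x_*,t_*)\in\Omega$ of the lattice $\ell\mathbb Z^d\times\tau\mathbb Z$ at distance at least $\sqrt\tau$ from $\partial\Omega$. For each one, let $x_*(t)$ be the trajectory of $v$ through it, and define

$$\Xi(y,s):=\big(x_*(t_*+\tau s)+\ell y,\ t_*+\tau s\big).$$

All estimates below are uniform over these points.

Each tube $\Xi(Q')$ has diameter $O(\tau)$ and so lies in $\Omega$. Two center trajectories with the same $t_*$ stay at distance at least $e^{-C\tau}\ell>2a\ell$ in the maximum norm. Hence the tubes are disjoint.

**Step 2: The perturbation.** In the coordinates $(y,s)$, the trajectories of $v$ are those of

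$$v_\tau(y,s)=\frac\tau\ell\big[v(\Xi(y,s))-v(\Xi(0,s))\big]=\tau\int_0^1\nabla v(\Xi(ry,s))\,y\,\mathrm dr .$$

On bounded sets, $v_\tau=O(\tau)$ in every $C^n$ norm in $(y,s)$. Its flow $G_s$ from time $0$ is therefore $\mathrm{id}+O(\tau)$ in the same norms.

For type G, put $W_\tau=W$. For type L, define

$$W_\tau(G_s(y),s):=\nabla G_s(y)\,W(y,s).$$

In both cases $W_\tau=W+O(\tau)$ in every $C^n$ norm, and $W_\tau$ has compact support in $Q'$. Set $w_\tau\circ\Xi=(\ell/\tau)W_\tau$ on each tube and $w_\tau=0$ elsewhere. This gives property 1, and it preserves type G.

For type L, the flow of $v_\tau+W_\tau$ is $G_s\circ\psi_s$, where $\psi_s$ is the flow of $W$. It equals $G_1$ at $s=1$. A trajectory that starts in the spatial projection of $\operatorname{supp}W$ stays in its own tube. Trajectories that start in no such set meet no perturbation. So $v$ and $v+w_\tau$ have the same flow across each time slab, and $w_\tau$ has type L.

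**Step 3: Derivatives.** Differentiate the relation $x(t)=x_*(t)+\ell y(s)$ along trajectories, with and without $w_\tau$. Subtracting gives

$$\big[J^j(v+w_\tau)-J^jv\big]\circ\Xi=\frac{\ell}{\tau^j}\big[J^j(v_\tau+W_\tau)-J^jv_\tau\big]=\lambda\tau^{k-j}\big[J^jW+O(\tau)\big].$$

Outside the tubes the difference vanishes. This proves property 2 and the bound on $E_\tau$.

The Jacobian determinant of $\Xi$ is $\ell^d\tau$, the volume of a lattice cell. So $\int_\Omega[H(z,E_\tau)-H(z,0)]\,\mathrm dz$ is, up to $o(1)$, a Riemann sum of the function $z\mapsto\int_Q[H(z,\lambda J^kW)-H(z,0)]$. Since $|Q|=1$, property 3 follows. □

We will combine property 1 with the interpolation inequality

$$[w]_\alpha\le(2\sup|w|)^{1-\alpha}(\sup|\nabla w|)^\alpha.\tag{B.2}$$

**Lemma B.3** (Correction of One Order). Let $d$, $k$ and the type be as in Lemma B.1. Let $v$ be admissible, $\Omega$ a box, $f$ a continuous field on $\overline\Omega$, and $\epsilon>0$. There is a perturbation $w$ of $v$ in $\Omega$, of that type, such that:

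1. $\int_\Omega|J^k(v+w)-f|^2\le\epsilon$ and $\sup_\Omega|J^k(v+w)-f|<B:=\sup_\Omega|J^kv-f|+\epsilon$;
2. $\sup|J^j(v+w)-J^jv|<\epsilon$ for $j<k$;
3. $\|w\|_{C^{1-1/k}}<\epsilon$ if $k\ge2$.

*Proof.* Take $W$ from Lemma B.1. Put $m=|\int_QJ^kW|$ and $M=\sup|J^kW|\ge m$. For a vector $e\ne0$, choose an orthogonal matrix $R$ such that $W_e(y,s):=RW(R^\top y,s)$ satisfies $\int_QJ^kW_e=me/|e|$. This block has the same type and the same constants $M$ and $C_W$. Fix $\kappa>0$ with

$$\kappa\le\frac m{32M^2},\qquad2C_W(\kappa B)^{1/k}<\frac\epsilon2.\tag{B.3}$$

**Step 1: A pointwise contraction.** For $r=|e|<B$, define

$$F(e):=\frac{r^2}{B^2-r^2},\qquad\lambda(e):=\frac{\kappa r(B^2-r^2)}{B^2}\le\kappa B .$$

Direct differentiation gives, for $e\ne0$,

$$\lambda(e)\,\nabla F(e)\cdot\frac er=2\kappa F(e),\qquad|\nabla^2F(e)|\le\frac{8B^4}{(B^2-r^2)^3}.$$

If $|e'-e|\le\lambda(e)M$, then

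$$|e'|^2-r^2\le3B\lambda(e)M\le\tfrac12(B^2-r^2).\tag{B.4}$$

So $|\nabla^2F(e')|\le64B^4/(B^2-r^2)^3$. Taylor's formula and (B.3) yield

$$\int_QF\big(e-\lambda(e)J^kW_e\big)\le(1-2\kappa m+32\kappa^2M^2)F(e)\le(1-\kappa m)F(e).\tag{B.5}$$

**Step 2: Iteration.** Start from $w=0$. Suppose that the current error $e(z)=f-J^k(v+w)$ satisfies $0<\max_{\overline\Omega}|e|<B$. Partition $\Omega$, up to a null set, into finitely many small boxes. In each box whose center value $e_c$ is nonzero, apply Lemma B.2 to the current field, with block $W_{e_c}$ and amplitude $\lambda(e_c)$. Treat the boxes one at a time. The insertions do not interact, because $J^k$ is local.

By (B.4), for a fine partition and small $\tau$ the new error stays in a fixed compact subset of the open ball of radius $B$. There $F$ is uniformly continuous. Property 3 of Lemma B.2 and (B.5) then give

$$\int_\Omega F(e_{\rm new})\le\Big(1-\frac{\kappa m}2\Big)\int_\Omega F(e),$$

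provided that we choose the partition fine enough and then each $\tau$ small enough. Since $|e|^2\le B^2F(e)$, finitely many rounds give claim 1. Claim 2 is a strict inequality, and each insertion preserves it for small $\tau$.

**Step 3: The critical norm.** Let $k\ge2$ and $\alpha=1-1/k$. In (B.2) the powers of $\tau$ cancel, so each insertion satisfies

$$[w_\tau]_\alpha\le2C_W(\kappa B)^{1/k}<\epsilon/2 .$$

Let $w$ be the sum of the earlier insertions. Treating the cases $|x-y|\le r$ and $|x-y|>r$ separately, we get for any $r>0$

$$[w+w_\tau]_\alpha\le\max\Big\{[w_\tau]_\alpha+r^{1-\alpha}\sup|\nabla w|,\ \ [w]_\alpha+2r^{-\alpha}\sup|w_\tau|\Big\}.$$

Choose $r$ small and then $\tau$ small. Since $\sup|w_\tau|\to0$, the inequalities $[w]_\alpha<\epsilon/2$ and $\sup|w|<\epsilon/2$ both survive each insertion. This proves claim 3. □

All our lower bounds use the following test field.

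**Lemma B.4** (Detecting the Defect). Let $0<\delta<\Delta_k$. There are $\zeta\in C_c^\infty(\mathcal D;\mathbb R^d)$ and $\nu>0$ such that every admissible $v$ with $\|J^kv-u^k\|\le\delta$ satisfies

$$\int\zeta\cdot(J^kv-J^ku^1)\,\mathrm dz\ge2\nu .$$

*Proof.* By density, there is $\phi\in C_c^\infty(\mathcal D;\mathbb R^d)$ with $\|\phi\|=1$ whose weighted inner product with $u^k-J^ku^1$ equals $\delta+2\nu$ for some $\nu>0$. Take $\zeta=\phi\,p_t/(T-t_0)$ and apply the Cauchy–Schwarz inequality. □

### B.3 Main Proofs of Theorems 3.1 and 3.2

Let $v$ be admissible and $\epsilon'>0$. Choose $g\in C_c(\mathcal D;\mathbb R^d)$ with $\|u^k-J^kv-g\|\le\epsilon'/2$, and a box $\Omega\supset\operatorname{supp}g$. Apply Lemma B.3 with $f=J^kv+g$ and a small enough tolerance. Since $p_t(x)$ is bounded, we obtain

$$\|J^k(v+w)-u^k\|\le\epsilon'.$$

Every lower order changes uniformly by at most $\epsilon'$. If $k\ge2$, then also $\|w\|_{C^{1-1/k}}\le\epsilon'$. We call this step *correcting order $k$*.

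*Proof of Theorem 3.1.* Start from $v_0$ and correct the orders in $S$ in increasing order, using type L. The sampling map never changes. Each final error is at most $|S|\epsilon'$, so $\mathcal R_S(v)\le|S|^3\epsilon'^2$. □

*Proof of Theorem 3.2.* If $k_\star\ge3$ and $d\ge2$, start from $u^1$ and correct the orders $k\ge k_\star$ in $S$ in increasing order, using type G. The lower orders in $S$ have no initial error. So the same risk bound holds.

Now let $k_\star=2$. A gradient field satisfies $J^2v=\partial_tv+\frac12\nabla|v|^2$. Take $\zeta$ from Lemma B.4 with $\delta=\Delta_2/2$. Integration by parts gives

$$\Big|\int\zeta\cdot(J^2v-J^2u^1)\,\mathrm dz\Big|\le C\big(\|v-u^1\|+\|v-u^1\|^2\big).$$

So either $\|J^2v-u^2\|>\Delta_2/2$, or $\|v-u^1\|$ is at least a positive constant. □

## C Proofs in Section 4

Appendix C.1 proves a weak continuity estimate for $J^k$. Appendices C.2 and C.3 derive the results of Section 4.

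### C.1 Auxiliary Lemma

**Lemma C.1** (Weak Continuity above the Threshold). Let $d\ge1$, $k\ge2$, $1-1/k<\alpha\le1$ and $\gamma=k\alpha-k+1$. Fix an admissible $u$ and $\zeta\in C_c^\infty(\mathcal D;\mathbb R^d)$. There are $C,\eta_0>0$ with the following property.

Let $A\ge1$, and let $v$ be admissible with $\|v-u\|_{C^\alpha}\le A$ or $\|v\|_{C^\alpha}\le A$. Then for every $h>0$ with $\eta:=Ah^\gamma\le\eta_0$,

$$\Big|\int\zeta\cdot(J^kv-J^ku)\,\mathrm dz\Big|\le C\eta\,\big(1+\|J^kv\|\big)+Ch^{1-k}\|v-u\| .$$

*Proof.* Constants do not depend on $v$, $A$ or $h$. We take $\eta_0\le1$, so that $h\le Ah\le\eta$.

**Step 0: Localization.** Let $U_r$ be the closed $r$-neighborhood of $\operatorname{supp}\zeta$ in $\mathbb R^{d+1}$. Fix $r_0>0$ with $U_{3r_0}\subset\mathcal D$. Multiply $u$ and $v$ by a fixed cutoff in $C_c^\infty(\mathcal D)$ that equals one on $U_{3r_0}$. Both fields are now smooth and compactly supported on $\mathbb R^{d+1}$, and $\|v\|_{C^\alpha}\le CA$. Since $p_t(x)$ is bounded below on $U_{2r_0}$, it suffices to prove the estimate with $L^1(U_{2r_0})$ norms on the right.

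**Step 1: Differences along trajectories.** Let $\Phi_r$ be the flow of $(v,1)$ on $\mathbb R^{d+1}$, and let $\pi(x,t)=x$. With $P_hf:=f\circ\Phi_h$, define

$$g_h:=h^{-k}(P_h-1)^k\pi .$$

Since $v$ is smooth, $g_h\to J^kv$ uniformly as $h\to0$. The factorization $P_{2h}-1=(P_h+1)(P_h-1)$ gives

$$g_{2h}=\sum_{j=0}^kc_j\,g_h\circ\Phi_{jh},\qquad c_j:=2^{-k}\binom kj.\tag{C.1}$$

The weights $c_j$ are positive and sum to one.

**Step 2: One scale.** Let $\bar v$ be the spatial mollification of $v$ at radius $h^k$. Define $\bar\Phi_r$ and $\bar g_h$ from $\bar v$ as in Step 1. The Hölder bound gives

$$\sup|v-\bar v|\le CAh^{k\alpha}=C\eta h^{k-1},\qquad\sup|\nabla\bar v|\le CAh^{k\alpha-k}=C\eta/h.\tag{C.2}$$

Let $0\le r\le kh$. Grönwall's inequality, with the Lipschitz constant of $\bar v$, and Liouville's formula give

$$|\Phi_r-\bar\Phi_r|\le C\eta h^k,\qquad|\nabla(\pi\circ\bar\Phi_r)|\le C,\qquad e^{-C\eta}\le\det D\bar\Phi_r\le e^{C\eta}.$$

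We also have $|\bar\Phi_r-\mathrm{id}|\le CAh\le C\eta$.

Hence $|g_h-\bar g_h|\le C\eta$, and $\bar g_h$ is $Ch^{-k}$-Lipschitz in space. The points $\Phi_r(z)$ and $\bar\Phi_r(z)$ have the same time coordinate, so $|g_h\circ\Phi_r-g_h\circ\bar\Phi_r|\le C\eta$. Substituting in (C.1),

$$\Big|g_{2h}-\sum_jc_j\,g_h\circ\bar\Phi_{jh}\Big|\le C\eta .$$

Now change variables by $\bar\Phi_{jh}$ in each term. For $r\le2r_0$ we obtain

$$\int_{U_r}|g_{2h}|\le e^{C\eta}\int_{U_{r+C\eta}}|g_h|+C\eta,\tag{C.3}$$

$$\Big|\int\zeta\cdot(g_{2h}-g_h)\Big|\le C\eta\Big(1+\int_{U_{C\eta}}|g_h|\Big).\tag{C.4}$$

For (C.4), we used that $(\zeta\circ\bar\Phi_{jh}^{-1})\det D\bar\Phi_{jh}^{-1}-\zeta$ is bounded by $C\eta$ and supported in $U_{C\eta}$.

**Step 3: Summing over scales.** Apply Step 2 at $h_n=2^{-n}h$, with $\eta_n=2^{-n\gamma}\eta$. Since $\gamma>0$, we have $\sum_n\eta_n\le C\eta$. Choose $\eta_0$ so that the total enlargement of the sets in (C.3) and (C.4) is at most $r_0$.

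Iterate (C.3) from scale $h_n$ down to scale $h_N$, and let $N\to\infty$. This gives, for every $n$,

$$\int_{U_{r_0}}|g_{h_n}|\le C\Big(1+\int_{U_{2r_0}}|J^kv|\Big).$$

Summing (C.4) over $n\ge1$ now yields

$$\Big|\int\zeta\cdot(J^kv-g_h)\Big|\le C\eta\Big(1+\int_{U_{2r_0}}|J^kv|\Big).\tag{C.5}$$

**Step 4: Comparison with $u$.** Define $\Phi_r^u$ and $g_h^u$ from the fixed smooth field $u$. Then $|g_h^u-J^ku|\le Ch\le C\eta$. For $0\le r\le kh$, Grönwall's inequality and (C.2) give

$$|\bar\Phi_r-\Phi_r^u|\le C\int_0^{kh}|v-u|\circ\Phi^u_{r'}\,\mathrm dr'+C\eta h^k .$$

For small $\eta_0$, the maps $\Phi^u_{r'}$ send $\operatorname{supp}\zeta$ into $U_{r_0}$, and their Jacobian determinants are bounded below. Together with $|g_h-\bar g_h|\le C\eta$, this gives

$$\int_{\operatorname{supp}\zeta}|g_h-J^ku|\le C\eta+Ch^{1-k}\int_{U_{r_0}}|v-u| .$$

Combining this with (C.5) proves the lemma. □

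### C.2 Main Proof of Theorem 4.2

**Lower bound.** Let $A\ge1$, $v\in\mathcal V_\alpha(A)$ and $\|J^kv-u^k\|\le\delta$. Then $\|J^kv\|\le\|u^k\|+\delta$. Lemmas B.4 and C.1, with $u=u^1$, give

$$2\nu\le C'\eta+Ch^{1-k}\|v-u^1\| .$$

Fix $\eta=\min\{\eta_0,\nu/C'\}$ and take $h=(\eta/A)^{1/\gamma}$. We conclude that

$$\|J^kv-u^k\|\le\delta\quad\Longrightarrow\quad\|v-u^1\|\ge cA^{-\beta}.\tag{C.6}$$

This argument works in every dimension. It also works under the alternative hypothesis $\|v\|_{C^\alpha}\le A$.

**Upper bound.** Choose $g\in C_c(\mathcal D;\mathbb R^d)$ with $\|u^k-J^ku^1-g\|\le\delta/2$, and a box $\Omega\supset\operatorname{supp}g$. Given $\epsilon>0$, partition $\Omega$ into finitely many boxes on which $g$ is within $\epsilon$ of a constant $g_c$.

Apply Lemma B.3 to the zero field on $Q$, with target $g_c$. It gives blocks $W_c$ of type L with $\int_Q|J^kW_c-g_c|^2\le\epsilon^2$. Using Lemma B.2, insert each $W_c$ into $u^1$ in its own box, with $\lambda=1$ and a common $\tau$. The total perturbation $w_\tau$ has type L and satisfies

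$$\limsup_{\tau\to0}\int_\Omega\big|J^k(u^1+w_\tau)-J^ku^1-g\big|^2\le4\epsilon^2|\Omega| .$$

Fix $\epsilon$ so small that $\|J^k(u^1+w_\tau)-u^k\|\le\delta$ for all small $\tau$. The blocks are now fixed. Property 1 of Lemma B.2 and (B.2) give

$$\|w_\tau\|\le\sup|w_\tau|\le C\tau^{k-1},\qquad\|w_\tau\|_{C^\alpha}\le C\tau^{(k-1)(1-\alpha)-\alpha}=C\tau^{-\gamma}.$$

For large $A$, take $\tau=(C/A)^{1/\gamma}$. Then $u^1+w_\tau\in\mathcal V_\alpha(A)$ and $\|w_\tau\|=O(A^{-\beta})$. □

### C.3 Main Proofs of Theorem 4.1 and the Corollaries

*Proof of Theorem 4.1.* Let $\alpha\le1-1/k_\star$. Start from $u^1$ and correct the orders $k\ge k_\star$ in $S$ in increasing order, using type L as in Appendix B.3. Each correction satisfies

$$\|w\|_{C^\alpha}\le3\|w\|_{C^{1-1/k}}\le3\epsilon'.$$

For small $\epsilon'$, the resulting field lies in $\mathcal V_\alpha(A)$. Its sampling map is $\Psi_{u^1}$, and its risk is at most $|S|^3\epsilon'^2$.

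Now let $\alpha>1-1/k_\star$. Enlarging the ball, we may assume $A\ge1$. Apply (C.6) with $k=k_\star$ and $\delta=\Delta_{k_\star}/2$. Every $v\in\mathcal V_\alpha(A)$ then satisfies

$$\mathcal R_S(v)\ge\min\big\{\Delta_{k_\star}^2/4,\ c^2A^{-2\beta}\big\}>0.\qquad\square$$

*Proof of Corollary 4.1.* Denote the left side by $m(A)$. Taking $v=u^1$ gives $m(A)\le\Delta_k^2$. For each $\delta\in(0,\Delta_k)$ and all large $A$, Theorem 4.2 gives

$$\min\Big\{\delta^2,\ \frac{c_\delta}{\rho A^{2\beta}}\Big\}\le m(A)\le\delta^2+\frac{C_\delta}{\rho A^{2\beta}} .$$

Let $A\to\infty$. Then let $\delta\uparrow\Delta_k$ in the first case and $\delta\downarrow0$ in the second. □

*Proof of Corollary 4.2.* By Proposition 3.1, $\Delta_2>0$. Apply (C.6) under its alternative hypothesis, with $k=2$, $\alpha=1$, $A=L$ and $\delta=\Delta_2/2$. Then $\beta=1$, so $\mathcal R_{[K]}(v)\ge\min\{\Delta_2^2/4,\ c^2L^{-2}\}$. Since $L\ge1$, the claim follows. □
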